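# The Value of Clairvoyance in Multicore Caching under Cyclic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamali and Xu introduced cyclic analysis to compare online algorithms for a shared cache with each other, because the offline optimum is too strong a benchmark in competitive analysis. We ask how far online algorithms are from that optimum under cyclic analysis itself. We work in the free-interleaving model with $p$ cores, cache size $k>p$, fetch delay $\tau$, and a finite universe of pages.

On unrestricted inputs, under total time or makespan, every lazy online algorithm is within a factor $1+2/\tau$ of the offline optimum. For $\tau\ge3$, it is no worse than the optimum once its fetches are two timesteps shorter. For total time, its asymptotic ratio is at most $1+1/\tau$. The worst case of this ratio over all universe sizes is $1+(1+o(1))\min\{1,\log_k\tau\}/\tau$ as $\tau\to\infty$, uniformly in $k$ and $p$.

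When each core's sequence has locality of reference in the Max-Model, the asymptotic ratio of LRU for total time is at most $1+\log_2(\min\{k,\tau+1\})/\tau$.

## 1 Introduction

When several cores share a cache, an eviction decides both which request will miss and which core will fall behind. The free-interleaving model [13] captures this effect: a core that misses waits for the fetch while the others proceed. An offline algorithm can therefore use evictions to schedule the cores. As a result, Least-Recently-Used (LRU) and all other lazy online algorithms have unbounded competitive ratio for the number of misses [10, 13].

**Comparing inputs of different lengths.** Kamali and Xu [11] responded with *cyclic analysis*. It declares $\mathcal A$ no worse than $\mathcal B$ if some bijection $\pi$ on inputs satisfies $\mathcal A(\mathcal R)\le\mathcal B(\pi(\mathcal R))$ for all $\mathcal R$. Unlike in bijective analysis [2, 4], the bijection may change the length of an input. They showed that all lazy online algorithms are equivalent under this measure.

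**Bringing back the offline optimum.** One stated purpose of cyclic analysis is to avoid the offline optimum OPT and its power to miss on purpose. Yet the definition makes sense for offline algorithms, which raises a question:

> Under cyclic analysis, how much is it worth to know the future?

Each request takes between $1$ and $\tau$ timesteps, so a factor of $\tau$ is trivial. We know of no better bound for multiple cores. If the bijection must preserve length, the factor is at least $\min\{k,\tau\}/2$ even for one core. We show that cyclic analysis behaves in the opposite way: the factor tends to $1$ as misses become more expensive.

### 1.1 Contributions

Throughout, $k>p$, the universe of pages is finite, and algorithms are deterministic.

**Two timesteps are as powerful as clairvoyance.** On unrestricted inputs, under total time or makespan, every lazy online algorithm with fetch delay $\tau-2\ge1$ is no worse than OPT with delay $\tau$. One timestep suffices against offline algorithms that are themselves lazy (Theorem 4.1). With equal delays, the respective ratios are at most $1+2/\tau$ and $1+1/\tau$ (Theorem 4.2). In contrast, for total time no fixed increase in cache size matches OPT on all universes (Proposition 4.1).

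**The sharp ratio.** For total time on unrestricted inputs, every lazy online algorithm has asymptotic ratio at most
$$1+\frac{\ln\min\{k,\tau+1\}}{\tau\ln k}$$
against OPT (Theorem 5.1). In the worst case over universe sizes, the second term is optimal as $\tau\to\infty$, including its leading constant (Theorem 5.2).

**Locality of reference.** Suppose each core's sequence obeys the Max-Model [1]. Then the asymptotic ratio of LRU for total time is at most $1+\log_2(\min\{k,\tau+1\})/\tau$ (Theorem 6.1). For fixed $k\ge4$ and large $\tau$, the numerator cannot be reduced below $\log_2(k-2)$ (Theorem 6.2).

**Map.** Section 2 fixes the model and Section 3 defines the ratio. Section 4 proves the bounds that hold for both cost measures. Section 5 determines the ratio for total time, and Section 6 treats locality. Section 7 discusses related measures and techniques, and Section 8 concludes.

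## 2 Problem definition

We use the model of [11]. There are $p\ge1$ cores, a cache of $k>p$ slots that starts empty, and $N>k$ pages. The fetch delay is an integer $\tau\ge2$. We write $\mathcal A[\delta]$ for algorithm $\mathcal A$ running with another delay $\delta\ge1$.

**Inputs.** An input consists of $p$ finite, possibly empty, sequences of pages, one per core. The sequences may share pages.

**Serving inputs.** In timesteps $t=1,2,\dots$, each unfinished core that is not waiting issues its next request. The requests of one timestep are handled in order of core index. The cache *holds* a page if the page is fully fetched or is being fetched.

- A request to a fully fetched page is a hit and takes one timestep.
- A request to a page being fetched waits until that fetch ends.
- Any other request starts a fetch, which takes a slot and runs in timesteps $t,\dots,t+\tau-1$. The requesting core, called the *owner*, waits throughout.

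**Algorithms.** An algorithm may at any point evict any pages that are not being fetched. It is *lazy* if it evicts only when a fetch needs a slot and none is empty, and then evicts one page. (The definition in [11] also protects pages hit in the current timestep. We do not need this restriction.)

An algorithm is *online* if its decisions depend only on the requests handled so far. Only Section 4 uses the convention that it cannot see later requests of the same timestep. OPT knows the whole input and need not be lazy, so it can force misses.

**Cost model.** Let $T_i$ be the last timestep used by core $i$. The *total time* is $\sum_iT_i$ and the *makespan* is $\max_iT_i$. We write $\mathcal A(\mathcal R)$ for the cost under consideration.

## 3 The cyclic ratio

We relax cyclic analysis in the way that the bijective ratio [3] relaxes bijective analysis.

**Definition 3.1 (Cyclic ratio).** Fix an infinite set of inputs. We write $\mathcal A\preceq_c\rho\mathcal B+c$ if a bijection $\pi$ of this set satisfies $\mathcal A(\mathcal R)\le\rho\,\mathcal B(\pi(\mathcal R))+c$ for every $\mathcal R$. The *asymptotic cyclic ratio* $\rho(\mathcal A)$ is the infimum of all $\rho$ such that $\mathcal A\preceq_c\rho\,\mathrm{OPT}+c$ for some constant $c$.

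The case $\rho=1$, $c=0$ is the relation $\mathcal A\preceq_c\mathcal B$ of [11]. Let $n_{\mathcal A}(T)$ be the number of inputs that cost $\mathcal A$ at most $T$, which is finite. Define the *growth rate*
$$\gamma(\mathcal A)=\limsup_{T\to\infty}\frac{\ln n_{\mathcal A}(T)}{T}.$$

**Lemma 3.1.** *For $\rho>0$, we have $\mathcal A\preceq_c\rho\mathcal B+c$ if and only if $n_{\mathcal A}(\rho T+c)\ge n_{\mathcal B}(T)$ for all $T$. If $\gamma(\mathcal A)>0$, then $\rho(\mathcal A)\ge\gamma(\mathrm{OPT})/\gamma(\mathcal A)$, with equality when the upper limit defining $\gamma(\mathcal A)$ is a limit.*

*Proof.* Given $\pi$, its inverse injects the inputs counted by $n_{\mathcal B}(T)$ into those counted by $n_{\mathcal A}(\rho T+c)$. Conversely, sort the inputs by each algorithm's cost and match equal ranks.

The counting inequality implies $\rho\gamma(\mathcal A)\ge\gamma(\mathcal B)$. If this is strict and $\gamma(\mathcal A)$ is a limit, then the counting inequality holds for large $T$ with $c=0$. A large $c$ covers the remaining $T$. ∎

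**Example.** Let $p=1$ and $N=k+1$. Every online algorithm spends $n\tau$ on some sequence of length $n$. Evicting the page needed furthest in the future serves every such sequence in time $n+(\tau-1)n/k+O(k\tau)$. So length-preserving bijections cannot achieve a ratio below $k\tau/(k+\tau-1)\ge\min\{k,\tau\}/2$. This is the familiar Max/Max comparison [5]. For $k=\tau=100$ it exceeds $50$, whereas Theorem 4.2 gives a cyclic ratio of at most $1.02$.

## 4 Faster fetches versus clairvoyance

In this section all inputs are allowed. If a fetch ends one timestep early, its owner has time for one more hit. We show that the choices for these extra hits are numerous enough to encode all the evictions of an offline algorithm.

### 4.1 Preliminaries

The *cells* of an execution are the pairs $(t,i)$ with $1\le t\le T_i$, ordered by $t$ and then by $i$. The *trace* records the page requested or awaited in each cell, and the cells at which fetches start. It determines the input, since it shows which cells merely continue a wait.

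A *normal* execution evicts lazily and fills empty slots in increasing order, but has one more option. On a request to a fully fetched page, it may *reload* the page, that is, fetch it again into the same slot. Up to the names of slots, lazy executions are the normal executions without reloads.

**Lemma 4.1.** *Every execution has the same trace as some normal execution.*

*Proof.* We maintain that both executions run the same fetches, and that the normal one holds every page that the original holds. Hits and waits can then be copied.

Suppose the original starts fetching $\sigma$. If the normal execution holds $\sigma$, it reloads it. Otherwise it uses an empty slot if it has one. If it has none, it holds $k$ pages other than $\sigma$, while the original holds at most $k-1$. It then evicts a page that the original does not hold, and such a page is not being fetched. ∎

**Definition 4.1 (Skeleton).** Fix $\delta\ge1$ and a trace with delay at least $\delta$. Number its fetches $1,\dots,m$ in order of their starting cells, and let fetch $j$ start in timestep $t_j$.

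Fetch $j$ is *young* at cell $c=(t,i)$ if it starts at or before $c$ and $t<t_j+\delta$. The cell is *bound to $j$* if $j$ is young at $c$ and $c$ contains the page of $j$. All other cells are *free*. The *skeleton* consists of $(T_1,\dots,T_p)$, the starting cells of the fetches, and the bindings.

For a free cell $c$, let $a(c)$ count the fetches started before $c$, and let $b(c)$ count those young at $c$. Put $r(c)=\min\{a(c),k\}-b(c)$. These numbers depend only on the skeleton $K$. Define
$$W(K)=\prod_{j=1}^m\bigl(N-\min\{j-1,k\}\bigr)\prod_{c\text{ free}}r(c).$$

### 4.2 Counting executions

The first count refines the equivalence of lazy algorithms in [11, Proposition A.1].

**Lemma 4.2.** *Let $\mathcal A$ be lazy and online. For every skeleton $K$, exactly $W(K)$ inputs give $\mathcal A[\delta]$ the skeleton $K$.*

*Proof.* A core bound to $j$ stays bound to $j$ through timestep $t_j+\delta-1$. So the cells of each core split into such runs and free cells. Under delay $\delta$, each run is one request and each free cell is one hit.

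Choose the requests in the order of their first cells. The earlier choices determine the cache of $\mathcal A$.

- At a free cell $c$, the cache holds $\min\{a(c),k\}$ pages, of which $b(c)$ are being fetched. There are $r(c)$ possible hits.
- At the start of fetch $j$, any of the $N-\min\{j-1,k\}$ pages not held may be requested.
- Any other run bound to $j$ must request the page of $j$. ∎

**Lemma 4.3.** *Each of the following families contains at most $W(K)$ traces with skeleton $K$:*

1. *the traces of lazy executions with delay $\delta+1$;*
2. *the traces of normal executions with delay $\delta+2$.*

*Proof.* Write the delay as $\delta+d$. Call the last $d$ cells in which the owner waits for fetch $j$ the *spare cells* of $j$. They are free, and different fetches have different spare cells.

Let $c$ be a spare cell of $j$. Every fetch young at $c$ started after timestep $t_j$, and so has index greater than $j$. Hence $a(c)\ge j+b(c)$, which gives
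$$r(c)\ge\min\{j,\ k-b(c)\}.\tag{1}$$
These $b(c)$ fetches and fetch $j$ are all running at $c$, so they have distinct slots and distinct owners. In particular, $b(c)\le p-1\le k-2$.

Given $K$, the following four choices determine a trace.

*The slot of each fetch.* Choose the slots backwards in time, for $j=m,\dots,1$. Let $c$ be the first spare cell of $j$. The slot of $j$ has index at most $j$, and it avoids the $b(c)$ slots already chosen for the fetches young at $c$. By (1), there are at most $r(c)$ choices.

*The set of reloads.* In case 1 this set is empty. In case 2 there are at most two choices for each fetch $j\ge2$, and one for $j=1$. By (1) and $b(c)\le k-2$, this is at most $r(c)$ for the second spare cell $c$ of $j$.

*The pages of the other fetches.* The $i$th fetch that is not a reload has $N-\min\{i-1,k\}$ choices. All these factors are at least $1$, so their product is at most the first product in $W(K)$. The contents of the cache are now determined at all times, and so are the pages in all bound and spare cells.

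*The remaining free cells.* Such a cell $c$ contains a held page that does not belong to a young fetch. There are at most $r(c)$ choices.

Each factor of $W(K)$ has been used at most once. ∎

**Theorem 4.1.** *Let $\mathcal A$ be any lazy online algorithm. On unrestricted inputs, under total time or makespan:*

1. *$\mathcal A[\tau-1]\preceq_c\mathcal B[\tau]$ for every lazy offline algorithm $\mathcal B$;*
2. *$\mathcal A[\tau-2]\preceq_c\mathrm{OPT}[\tau]$ if $\tau\ge3$.*

*Proof.* Take $\delta=\tau-1$ or $\delta=\tau-2$, respectively. Distinct inputs have distinct traces. By Lemmas 4.1–4.3, each skeleton arises from at least as many inputs for $\mathcal A[\delta]$ as for the offline algorithm. The skeleton determines the cost, so Lemma 3.1 applies. ∎

To compare algorithms with equal delays, we slow the offline execution down.

**Theorem 4.2.** *Let $\mathcal A$ be any lazy online algorithm and $\mathcal B$ any lazy offline algorithm. On unrestricted inputs, under total time or makespan,*
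$$\mathcal A\preceq_c(1+1/\tau)\,\mathcal B\qquad\text{and}\qquad\mathcal A\preceq_c(1+2/\tau)\,\mathrm{OPT}.$$

*Proof.* Let $d=1$ for $\mathcal B$ and $d=2$ for OPT, and take the offline execution to be normal. After each timestep $t$ divisible by $\tau$, insert $d$ new timesteps. In these, a core that awaited a fetch at $t$ keeps waiting, and a core that had a hit at $t$ receives blank cells.

Each fetch covers exactly one multiple of $\tau$, so it now lasts $\tau+d$ timesteps. Core $i$ finishes at $T_i+d\lfloor T_i/\tau\rfloor$. Deleting the new timesteps recovers the original trace.

Form skeletons with $\delta=\tau$, regarding blank cells as free. The proof of Lemma 4.2 is unchanged. In the proof of Lemma 4.3, only the last choice changes: a free cell in an inserted timestep is determined by earlier cells. We therefore need $r(c)\ge1$ at such a cell. This holds because fetch $1$, which starts in timestep $1$, is no longer young, and $b(c)\le p<k$.

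Summing over skeletons, the number of inputs with offline cost at most $T$ is at most $n_{\mathcal A}((1+d/\tau)T)$. Now apply Lemma 3.1. ∎

In competitive analysis, the usual compensation for being online is a larger cache [17]. Here it cannot replace faster fetches.

**Proposition 4.1.** *Fix $p,k,\tau$ and any $k'\ge k$. For all sufficiently large $N$, under total time, no online algorithm $\mathcal A$ with $k'$ slots satisfies $\mathcal A\preceq_c\mathrm{OPT}$, where OPT has $k$ slots.*

*Proof.* Choose $m$ such that $M=\binom{\lceil(m+1)/p\rceil}{2}>(m+1)k'$, and let $T=m\tau+1$. Inputs with at most $m$ requests cost both algorithms at most $T$, so we count only longer ones.

If $\mathcal A$ serves such an input within $T$ using fewer than $m$ fetches, the input has fewer than $m$ distinct pages. There are $O(N^{m-1})$ such inputs. Otherwise there are exactly $m$ fetches and one further request, which is to a held page. For each vector of sequence lengths with sum $m+1$, this gives at most $(m+1)k'N^m$ inputs.

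For the same vector, place one page at two positions of a longest sequence, and distinct other pages everywhere else. This gives at least $(1-o(1))MN^m$ inputs. Since $k>p$, OPT can keep the repeated page and pay at most $T$. Thus $n_{\mathrm{OPT}}(T)>n_{\mathcal A}(T)$ for large $N$. ∎

## 5 The sharp ratio for total time

From now on the cost is total time. By Lemma 3.1, it suffices to estimate growth rates.

### 5.1 Upper bound

We state the main lemma in a form that also covers locality. Fix a set of *admissible* sequences that is closed under prefixes, and allow the inputs whose $p$ sequences are all admissible.

**Definition 5.1 (Potential).** Let $0<z\le1/2$. A *$z$-potential* is a finite nonnegative function $V$ on sequences, zero on inadmissible ones, such that
$$V(h)\ge1+z\sum_{\sigma\in C}V(h\sigma)+z^\tau\sum_{\sigma\notin C}V(h\sigma)\tag{2}$$
for every admissible $h$ and every set $C$ of at most $k$ pages.

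**Lemma 5.1.** *If a $z$-potential exists, then $\gamma(\mathcal A)\le\ln(1/z)$ for every online $\mathcal A$, and*
$$\gamma(\mathrm{OPT})\le\ln(1/z)+\frac{\ln\min\{k,\tau+1\}}{\tau}.$$

*Proof.* We describe executions step by step. The next core to act either stops, with weight $1$, or requests a page with a weighted annotation. The weight of a description is the product of the weights of its steps.

In each of the three schemes below, the description so far determines the next core and a set $C$ of at most $k$ pages. The annotations of a page have total weight at most $z$ if the page is in $C$, and at most $z^\tau$ otherwise.

Consider a partial description in which core $i$ has requested $h_i$. By (2) and induction on $n$, its completions with at most $n$ more steps have total weight at most $\prod V(h_i)$, taken over the cores that have not stopped. So all complete descriptions together weigh at most $V(\emptyset)^p$. If every input $\mathcal R$ has a description of weight at least $x^{\mathcal B(\mathcal R)}$, then $n_{\mathcal B}(T)\le V(\emptyset)^px^{-T}$, and hence $\gamma(\mathcal B)\le\ln(1/x)$.

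*Online algorithms.* No annotation is needed. Let $C$ be the set held at the start of the timestep. A request outside $C$ takes exactly $\tau$ timesteps, and any other takes at least one. The weights $z^\tau$ and $z$ therefore work with $x=z$.

*Recording evictions.* Let $x=zk^{-1/\tau}$. Describe a normal execution with the trace of OPT, and let $C$ be the set currently held.

A page outside $C$ is annotated with its slot, with weight $x^\tau$ per slot. The total is at most $kx^\tau=z^\tau$. A page in $C$ has weight $x^\tau$ if it is reloaded and $x$ if it is not. The total is
$$x+x^\tau\le z\,(2^{-1/\tau}+2^{-\tau})\le z,$$
since $2^{-1/\tau}\le1-\frac1{2\tau}$ and $2^{-\tau}\le\frac1{2\tau}$.

*Recording last uses.* Let $x=z(\tau+1)^{-1/\tau}$. A *stay* is the set of requests served by one fetched copy of a page. Flag the last request of every stay, and let $C$ contain the pages whose stay has begun but not ended. These pages are held, so $|C|\le k$. A request starts a fetch exactly when its page is outside $C$, so the flags determine the timing.

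Give a request weight $x$ if its page is in $C$ and $\tau x^\tau$ otherwise. Divide the weight by $\tau$ if the request is flagged. Each stay has one fetch and one flag, so the factors of $\tau$ cancel in a complete description. The totals per page are $(1+1/\tau)x\le z$ and $(\tau+1)x^\tau=z^\tau$, where we used $(1+1/\tau)^\tau\le\tau+1$. ∎

Let $\lambda>k$ be the solution of
$$k\lambda^{-1}+(N-k)\lambda^{-\tau}=1.\tag{3}$$

**Theorem 5.1.** *On unrestricted inputs under total time, every online algorithm has growth rate at most $\ln\lambda$. Every lazy online algorithm $\mathcal A$ attains this rate, and*
$$\rho(\mathcal A)\le1+\frac{\ln\min\{k,\tau+1\}}{\tau\ln k}\le1+\frac1\tau.$$

*Proof.* For $z<1/\lambda$, the constant $1/(1-kz-(N-k)z^\tau)$ is a $z$-potential. Lemma 5.1 gives the upper bounds on the growth rates.

For a matching lower bound, let one core request $k$ distinct pages, and leave the other sequences empty. The number $\nu(T)$ of continuations that cost $\mathcal A$ at most $T$ satisfies
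$$\nu(T)=1+k\,\nu(T-1)+(N-k)\,\nu(T-\tau)\qquad(T\ge\tau).$$
Induction gives $\nu(T)\ge\lambda^{T-\tau}$. Thus $\gamma(\mathcal A)=\ln\lambda$ is a limit. Apply Lemma 3.1 and use $\lambda>k$. ∎

### 5.2 Lower bound

We choose $N$ slightly above $k^\tau$, where the two terms of (3) begin to compete.

**Theorem 5.2.** *For every $\varepsilon>0$ there is a $\tau_0$ with the following property. For all $\tau\ge\tau_0$ and $k>p\ge1$, there is an $N$ such that, on unrestricted inputs under total time, every online $\mathcal A$ has*
$$\rho(\mathcal A)\ge1+(1-\varepsilon)\frac{\ln\min\{k,\tau\}}{\tau\ln k}.$$

*Proof.* We give one core a concatenation of *blocks* and leave the other sequences empty. A block first requests a reserved page $\#$. It then requests $k-1$ fixed other pages, which become *open*. Next come $m$ rounds, each consisting of:

1. a request to a page not yet used in the block, which becomes open;
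2. any number of requests to the $k$ open pages;
3. a request to an open page, which then ceases to be open;
4. any number of requests to the $k-1$ open pages.

The block ends by requesting each open page once, in a fixed order.

All these choices can be recovered from the sequence. Blocks begin at $\#$, rounds begin at first occurrences, and step 3 is the only request of its round whose page does not recur in the block.

An offline algorithm can keep all open pages. It then pays at most $\tau$ for each of the first $k$ requests and for each step 1, and $1$ for every other request. Weight a block by $x$ raised to this total, where $0<x<1/k$. The blocks have total weight $G\ge x^{k\tau+k-1}g^m$, where
$$g=(N-k-m)\,x^\tau\cdot\frac1{1-kx}\cdot kx\cdot\frac1{1-(k-1)x}.$$
If $G\ge1$, then $\sum_{\mathcal R}x^{\mathrm{OPT}(\mathcal R)}\ge\sum_nG^n=\infty$, and so $\gamma(\mathrm{OPT})\ge\ln(1/x)$.

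Fix $0<\eta<\min\{\varepsilon,1\}$ and put
$$q=\min\{k,\tau\},\qquad u=\frac{\ln^2\tau}{\tau},\qquad\Delta=\frac{(1-\eta)\ln q}{\tau},$$
$$N=k+\lfloor(1-e^{-u})(ke^u)^\tau\rfloor,\qquad x=\frac{e^{-u-\Delta}}k,\qquad m=\Bigl\lceil\frac{8k\tau\log_2k}{\eta}\Bigr\rceil.$$
By (3), $\lambda\le ke^u$. All estimates below are as $\tau\to\infty$, uniformly in $k\ge2$.

Eventually $N-k\ge k^\tau$, so $m=o(N-k)$. Also $\Delta=o(u)$. Therefore
$$(N-k-m)x^\tau\sim uq^{\eta-1},\qquad1-kx\sim u,\qquad1-(k-1)x\le2u+1/q,$$
and hence
$$g\ge(1-o(1))\frac{q^\eta}{1+2qu}.$$
If $q\le\sqrt\tau$, this is at least $(1-o(1))2^\eta$. Otherwise it is at least $(1-o(1))\tau^{\eta/2}/(1+2\ln^2\tau)$. In both cases $g\ge2^{\eta/2}$ for large $\tau$, so $g^m\ge k^{4k\tau}$. Since eventually $x\ge k^{-2}$, we obtain $G\ge1$.

Lemma 3.1 and Theorem 5.1 now give $\rho(\mathcal A)\ge1+\Delta/(\ln k+u)$. The theorem follows because $u\to0$. ∎

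Together, the two theorems show that for lazy online algorithms
$$\sup_N\rho(\mathcal A)=1+(1+o(1))\frac{\min\{1,\log_k\tau\}}{\tau}\qquad(\tau\to\infty),$$
uniformly in $k>p$. The lower bound uses only one core. To this order, OPT gains nothing in the worst case from its ability to schedule the cores.

## 6 LRU with locality of reference

The encoding in Section 4 inserts arbitrary hits, which can destroy locality. We now show that LRU nevertheless stays close to OPT on local inputs.

### 6.1 Preliminaries

In the Max-Model [1], a sequence is *consistent* with a function $f$ if every $w$ consecutive requests contain at most $f(w)$ distinct pages. We assume only that $f(w)\ge\min\{w,2\}$. We allow the inputs in which each core's sequence is consistent with $f$. This differs for $p>1$ from the definition in [11], whose windows span all the cores.

Order the pages by recency, starting from a fixed order. The *depth* of a request is the position of its page in this order, also known as its stack distance [14]. Sequences correspond bijectively to words of depths.

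**Lemma 6.1.** *A consistent word remains consistent if we pass to a contiguous subword or decrease a letter.*

*Proof.* Scan a window from left to right. If it has shown $D$ distinct pages so far, these occupy the first $D$ positions of the order. A request of depth $d$ changes $D$ to $D+1$ if $d>D$, and leaves it unchanged otherwise. This update depends only on $D$ and $d$, and it is nondecreasing in both. ∎

Give depth $d$ the *price* $1$ if $d\le k$ and $\tau$ otherwise, and price a word by the sum over its letters. Let $\nu_f(T)$ count the consistent words of price at most $T$.

Cutting a word after its longest prefix of price at most $T+\tau$ shows that
$$\nu_f(T+T'+\tau)\le\nu_f(T+\tau)\,\nu_f(T'+\tau).$$
By Fekete's subadditivity lemma, $\lambda_f=\lim\nu_f(T)^{1/T}$ exists. All words over $\{1,2\}$ are consistent, so $\lambda_f\ge2$.

### 6.2 The ratio of LRU

**Theorem 6.1.** *Suppose each core's sequence is consistent with $f$. Under total time, every online algorithm has growth rate at most $\ln\lambda_f$. LRU attains this rate, and*
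$$\rho(\mathrm{LRU})\le1+\frac{\ln\min\{k,\tau+1\}}{\tau\ln\lambda_f}\le1+\frac{\log_2\min\{k,\tau+1\}}{\tau}.$$

*Proof.* Fix $z<1/\lambda_f$. Let $V(h)$ be the sum of $z^{\mathrm{price}(w)}$ over all words $w$ such that $hw$ is consistent. Each such $w$ is itself consistent, so the sum is finite. For consistent $h$,
$$V(h)=1+z\sum_{d\le k}V(hd)+z^\tau\sum_{d>k}V(hd).$$
By Lemma 6.1, $V(hd)$ is nonincreasing in $d$. So the right side of (2) is largest when $C$ consists of the $k$ most recent pages. Thus $V$ is a $z$-potential, and Lemma 5.1 bounds the growth rates.

With one active core, LRU hits on every request of depth at most $k$, except for first requests to a page. Its cost is therefore at most the price plus $N\tau$. Hence $\gamma(\mathrm{LRU})=\ln\lambda_f$ is a limit, and Lemma 3.1 completes the proof. ∎

This bound loses a factor $\log_2k$ in the second term compared with Theorem 5.1. For large $\tau$, a loss of this size is unavoidable.

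**Theorem 6.2.** *Fix $k\ge4$, $p<k$ and $\varepsilon>0$. There is a concave $f$ such that, for every large $\tau$ and a suitable $N$, every online $\mathcal A$ in the setting of Theorem 6.1 has*
$$\rho(\mathcal A)\ge1+(1-\varepsilon)\frac{\log_2(k-2)}{\tau}.$$

*Proof.* For an integer $L\ge2$, let $f(1)=1$ and $f(w)=2+(w-2)/L$ for $w\ge2$. Once two distinct pages have appeared, call the two most recent pages *current*.

A sequence is consistent exactly when each later request to a noncurrent page immediately follows $L$ equal requests. The condition is necessary because a window $\alpha\beta^r\sigma$ with three distinct pages needs $r\ge L$. It is sufficient because a window with $j\ge3$ distinct pages then contains $j-2$ disjoint runs of length $L$, none of which includes an endpoint of the window.

After its second distinct page, a consistent sequence thus splits uniquely into *moves*. A move is either one request to a current page or a *jump*, which is $L-1$ repetitions of the last page followed by a noncurrent page.

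Let $s(x)=2x+(k-2)x^L$. Weighted by price, the moves have total weight $s(z)+(N-k)z^{L-1+\tau}$. If this is at most $1$, then $\lambda_f\le1/z$.

Let $x_0>0$ solve $s(x_0)=1$, fix $0<\eta<\min\{\varepsilon,1\}$, and put
$$z=x_0e^{-1/\sqrt\tau},\qquad N=k+\lfloor(1-s(z))z^{-(L-1+\tau)}\rfloor,\qquad x=z(k-2)^{-(1-\eta)/\tau}.$$
Then $\gamma(\mathcal A)\le\ln(1/z)$ by Theorem 6.1.

We adapt the blocks of Theorem 5.2. Make each request of the opening and closing parts $L$ times, and precede the closing part by $L$ repetitions of the last page. A round now consists of:

1. a jump to a page not yet used in the block, which becomes open;
2. any number of moves among the $k$ open pages;
3. a jump to an open page, after which the page that stops being current ceases to be open;
4. any number of moves among the $k-1$ open pages.

Concatenations of blocks are consistent. The choices can again be recovered, since step 3 is the only jump of its round whose displaced page does not recur in the block. The blocks have total weight $G\ge x^{k\tau+2kL}g^m$, where
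$$g=\frac{(N-k-m)\,x^{L-1+\tau}}{1-s(x)}\cdot\frac{(k-2)x^L}{1-s(x)+x^L}.$$

Let $\tau\to\infty$ with $L$ fixed and $m=O(\tau)$. Then $m=o(N)$ and $1-s(x)\sim1-s(z)\to0$. Hence $g\to(k-2)^\eta>1$. Taking $m$ to be a sufficiently large multiple of $\tau$ gives $G\ge1$, and so
$$\rho(\mathcal A)\ge\frac{\ln(1/x)}{\ln(1/z)}=1+\frac{(1-\eta)\ln(k-2)}{\tau\ln(1/z)}.$$
Finally, $z\to x_0$ as $\tau\to\infty$, and $x_0\to1/2$ as $L\to\infty$. A sufficiently large fixed $L$ proves the theorem. ∎

## 7 Related measures and techniques

Bijective analysis is due to Angelopoulos, Dorrigiv and López-Ortiz [2]. Angelopoulos and Schweitzer [4] proved that LRU is optimal among single-core online algorithms under this measure with locality. Hiller and Vredeveld [8] gave simple stochastic-dominance proofs of LRU's optimality. The monotonicity argument in Section 6 is a version of the idea behind these results. The closest precedent for our question is the bijective ratio of Angelopoulos, Renault and Schweitzer [3], which allows an offline benchmark but preserves input length.

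Equation (3) is Shannon's formula for the capacity of a channel whose symbols have unequal durations [16]. Ryabko [15] used that notion of capacity to evaluate caching in networks. Knuth [12] analyzed optimal offline caching on uniformly random requests. Our blocks follow the standard encoding of set partitions by paths that open and close classes [7].

Describing offline paging with one bit per request comes from advice complexity [6]. Lemma 5.1 uses a weighted form of that description, which also recovers the interleaving of the cores. Trading speed for knowledge of the future is due to Kalyanasundaram and Pruhs [9], in scheduling.

## 8 Conclusions

Under cyclic analysis on unrestricted inputs, knowledge of the future is worth at most two timesteps per fetch. The reason is the feature that distinguishes the measure from bijective analysis: an input may be matched with a longer one, and the extra hits can record an offline algorithm's decisions. A cyclic ratio near $1$ therefore says that two algorithms serve equally many inputs within nearly equal budgets. It does not say that they perform alike on a given input.

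Three questions remain open. We do not know whether one timestep suffices in Theorem 4.1 against offline algorithms that are not lazy. We have not determined the sharp ratio for makespan. Our locality bounds also do not cover windows that span several cores.
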